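\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mV}{\mathcal{V}}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\title[Adaptive Confidence Sets in the Adversarial Norm]{Adaptive Confidence Sets in the Adversarial Norm for Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Confidence balls in $L^2$ can adapt to twice the assumed smoothness, whereas uniform confidence bands cannot adapt at all. The adversarial norm, which averages the largest squared error within distance $h$ of a random input, connects these two cases. We determine for which $h$ it admits honest adaptive confidence sets. For $\beta$-H\"older regression on $[0,1]^d$ with $\beta>d/4$, Gaussian noise and $h\asymp n^{-a}$, we find the optimal radius on every smoother H\"older class up to a factor $\log^2 n$. Adaptation to some smoother class is possible if and only if $a>(\beta+d)/(2\beta+d)^2$. The boundary of the adaptive region is a sawtooth with infinitely many teeth, and the smoothness levels to which one can adapt need not form an interval. The optimal sets can be centered at an adversarially trained deep network. They also give optimal bands that hold on the whole neighborhood of most inputs.
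\end{abstract}

\maketitle

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
\begin{equation}\label{def:model}
Y=f^*(X)+\xi,
\end{equation}
where $X$ has law $P_X$ on $[0,1]^d$ and $\xi$ is noise. Write $\Delta_h^p(x)=\{x'\in[0,1]^d:\|x'-x\|_p\le h\}$. In his analysis of adversarial training, Imaizumi \cite{Ima} measures errors by the \emph{adversarial norm}
\begin{equation}\label{def:norm}
\|g\|_{P_X,\Delta}^2:=\Ep\Big[\sup_{x'\in\Delta_h^p(X)}|g(x')|^2\Big].
\end{equation}
This paper is about certifying such an error from the data. We seek an upper confidence bound on $\|\hat f-f^*\|_{P_X,\Delta}$ that is valid for all $f^*$ of a given smoothness and shrinks when $f^*$ happens to be smoother.

\subsection{Background and Question}

A confidence set is honest if it has the nominal coverage uniformly over a model, here a H\"older ball of smoothness $\beta$. It adapts to $s>\beta$ if, on $s$-smooth functions, its radius is of the order of the minimax estimation error for smoothness $s$.

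Whether both properties can hold depends on the norm. In $L^2$, adaptation is possible exactly for $s\in[\beta,2\beta]$ \cite{JL,CL06,RV,BN}. In the sup-norm it is impossible for every $s>\beta$ \cite{Low,GW}. For $L^q$ with $2\le q<\infty$ and the corresponding Besov classes, Carpentier \cite{Car} found an intermediate interval that shrinks to a point as $q\to\infty$. Adaptive bands have therefore been built by removing functions from the model \cite{GN,HN}, by covering a surrogate function \cite{GW}, or by allowing the band to fail on a set of small measure \cite{CLM}. The last guarantee says little under an attack, because a set of small measure can lie within distance $h$ of every input.

The norm \eqref{def:norm} is the $L^2(P_X)$-norm at $h=0$, and it is equivalent to the sup-norm for fixed $h>0$. This equivalence drives the analysis in \cite{Ima}, which names confidence bands as a direction for further work. It also shows that adaptation must break down somewhere as $h$ grows. We ask:
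\begin{center}
\textit{Up to what attack radius can the adversarial error be certified adaptively?}\\
\textit{How does the interval $[\beta,2\beta]$ disappear?}
\end{center}

\subsection{Introduction to the Adversarial Norm}

The estimator of \cite{Ima} starts from a preliminary fit $\hat Y$, called the preprocessing, and minimizes
\begin{equation}\label{def:risk}
R_n(f):=\|\hat Y-f\|_{n,\Delta}^2,\qquad \|g\|_{n,\Delta}^2:=\frac1n\sum_{i=1}^n\sup_{x'\in\Delta_h^p(X_i)}|g(x')|^2,
\end{equation}
over deep networks $f$. Thus \eqref{def:norm} is the population form of its training loss.

Point estimation in this norm is understood. For $p\in\{2,\infty\}$, Gaussian noise and a design density bounded above and below, Peng \cite[Proposition 1]{Peng} proved that the minimax squared risk over a H\"older ball of smoothness $s$ has order $r_n(s)^2$, where
\begin{equation}\label{def:rate}
r_n(s):=(\ell_n/n)^{s/(2s+d)},\qquad \ell_n:=\log\big(e+hn^{1/(2s+d)}\big).
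\end{equation}
See \cite{PY} for a related loss. For estimation, then, the norm changes from $L^2$ behavior to sup-norm behavior when $h$ passes the bandwidth $n^{-1/(2s+d)}$. One might expect adaptive inference to end at the same place. We show that it survives to polynomially larger radii. We know of no earlier work on confidence sets in this norm with $h\to0$.

\subsection{This Study}

Let $h\asymp n^{-a}$. Our results are the following.
\begin{itemize}
\item[(i)] For all $s\ge\beta$ and $a\ge0$, we find the optimal radius of an honest ball at smoothness $s$, up to a factor $\log^2n$. One procedure attains it simultaneously over any bounded range of $s$.
\item[(ii)] We give the region of adaptation in closed form. In its interior the procedure attains \eqref{def:rate} up to a constant. The region contains some $s>\beta$ if and only if
\[
a>\frac{\beta+d}{(2\beta+d)^2}.
\]
\item[(iii)] Adaptation is not monotone in smoothness. For Lipschitz functions on $[0,1]$ and $h=n^{-1/4}$, it is possible up to logarithms exactly for
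\[
s\in\Big[1,\frac98\Big]\cup\Big[\frac{\sqrt{105}-1}{8},\frac54\Big].
\]
Such gaps occur for every $d$ and every $\beta>d/4$.
\item[(iv)] The same radii are attained around the network that minimizes \eqref{def:risk}. They are also optimal for bands that must hold on all of $\Delta_h^p(x)$ for most $x$.
\end{itemize}

Our tools have a history. Estimation of even powers by Hermite polynomials, and lower bounds by priors with matching moments, come from functional estimation \cite{LNS,CL11} and are also used in tolerant testing \cite{KMWB}. The closest earlier construction is that of \cite{Car}, which estimates power sums of wavelet coefficients level by level. The special role of $\sqrt N$ signals among $N$ coordinates is classical in sparse detection \cite{Bar,IS}. What is new here is that the norm does not single out a power. The best even power changes with the resolution, ranging from $2$ to order $\log n$. We prove that the loss incurred between two consecutive even powers is unavoidable for every procedure, and this loss creates the gaps in (iii).

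\subsection{Organization}

Section \ref{sec:setting} fixes the setting and Section \ref{sec:ball} constructs the confidence ball. Section \ref{sec:main} states the main results. Section \ref{sec:app} treats networks and bands, Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} discusses limitations. All proofs are in the appendices.

\subsection{Notation}

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, $x_+=x\vee0$, and $|Q|$ for the volume of $Q$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $n$, $f^*$ or the resolution level. The relation $\asymp$ means that a ratio lies between two such constants. The monic Hermite polynomial of degree $q$ for the standard normal law is $H_q$. Estimators are jointly Borel with bounded sample paths, so the suprema below are universally measurable. We put
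\[
t_s:=\frac1{2s+d},\qquad \bar t:=\frac{2}{4\beta+d}.
\]

\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{Model and Basic Assumptions}

Fix $B\ge1$. For $s>0$, let $\mH^s$ be the set of functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $B$, and whose derivatives of order $\lceil s\rceil-1$ are $(s-\lceil s\rceil+1)$-H\"older with constant $B$.

\begin{assumption}\label{asmp:model}
The noise is standard normal and independent of $X$. The law $P_X$ has a density, which may be unknown, with values in $[C_X^{-1},C_X]$ for a known $C_X$.
\end{assumption}

\begin{assumption}\label{asmp:smooth}
We have $f^*\in\mH^\beta$, where $B$ and $\beta>d/4$ are known. The attack has $p\in[1,\infty]$ and a known radius $h=h_n\in(0,1]$, with $h\asymp n^{-a}$ for some $a\ge0$.
\end{assumption}

Both assumptions are in force throughout. The condition $\beta>d/4$ is equivalent to $\bar t<1/d$. It ensures that the smallest cells we use contain many observations.

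\subsection{Goal: Honest and Adaptive Confidence Balls}

Fix $\alpha\in(0,1/3)$.

\begin{definition}\label{def:honest}
A confidence ball is a pair $(\bar f,\bar\rho)$ of an estimator and a data-dependent radius. It is \emph{honest} if
\[
\liminf_{n\to\infty}\inf_{f^*\in\mH^\beta}\Pr\big(\|\bar f-f^*\|_{P_X,\Delta}\le\bar\rho\big)\ge1-\alpha.
\]
For a deterministic sequence $\rho_n$, it \emph{has radius $\rho_n$ at $s$} if
\[
\liminf_{n\to\infty}\inf_{f^*\in\mH^\beta\cap\mH^s}\Pr(\bar\rho\le\rho_n)\ge1-\alpha.
\]
\end{definition}

\section{Confidence Ball for Regression}\label{sec:ball}

\subsection{Multiscale Decomposition}

Fix any $\bar s\ge\beta$. Let $\mV_j$ be the space of functions that are polynomials of degree less than $\bar s$ on each dyadic cube of side $2^{-j}$, and let $\mV_{-1}=\{0\}$. We use the levels $0\le j\le J:=\lceil\bar t\log_2n\rceil$ and write
\[
N_j:=2^{jd},\qquad K_j:=N_j\wedge h^{-d},\qquad \sigma_j:=(N_j/n)^{1/2}.
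\]
Lemma \ref{lem:design} gives an observable event $E_n$, depending only on the design, with $\Pr(E_n)\to1$. On $E_n$, the form $\langle f,g\rangle_n=n^{-1}\sum_if(X_i)g(X_i)$ is an inner product on $\mV_J$. Off $E_n$ we report the ball $(0,B)$.

On $E_n$, choose a basis $(\psi_{j,l})_l$ of $\mV_j\ominus\mV_{j-1}$ that is orthonormal for $\langle\cdot,\cdot\rangle_n$, with each function supported on one dyadic cube of level $(j-1)_+$. Gram--Schmidt on each cube produces such a basis, and it has $\asymp N_j$ elements. Put
\[
Z_{j,l}:=n^{-1/2}\sum_{i=1}^nY_i\psi_{j,l}(X_i)=\theta_{j,l}+\xi_{j,l},\qquad \theta_{j,l}:=\sqrt n\,\langle f^*,\psi_{j,l}\rangle_n .
\]
Given the design, the $\xi_{j,l}$ are independent standard normal variables.

\subsection{Proposed Confidence Ball}

For integers $k\ge1$, define
\[
T_{j,k}:=\sum_lH_{2k}(Z_{j,l}),\qquad y_{j,k}:=\sqrt k\,(N_j\log^3n)^{1/(4k)}.
\]
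The statistic $T_{j,k}$ is conditionally unbiased for $\|\theta_j\|_{2k}^{2k}$. At each level we compare the cost of estimating that level with the cost of dropping it:
\[
V_j:=\sigma_j\sqrt{\log(eN_j/K_j)},\qquad
\hat U_j:=\min_{k\ge1}\ \sigma_jK_j^{-1/(2k)}\Big\{(T_{j,k})_+^{1/(2k)}+y_{j,k}\Big\}.
\]
The minimum is attained because $y_{j,k}\to\infty$ as $k\to\infty$. We keep level $j$ if $V_j\le\hat U_j\wedge2^{-j\beta}$, and set
\begin{equation}\label{def:ball}
\hat Y:=n^{-1/2}\sum_{j\text{ kept}}\sum_lZ_{j,l}\psi_{j,l},\qquad
\hat\rho:=C_*\Big\{2^{-J\beta}+\sum_{j=0}^J\big(V_j\wedge\hat U_j\wedge2^{-j\beta}\big)\Big\}.
\end{equation}
Here $C_*$ is a sufficiently large constant depending only on $d,\beta,\bar s,B,C_X,\alpha$.

\section{Main Result: Analysis of the Confidence Radius}\label{sec:main}

\subsection{Optimal Radius}

For $t\ge0$ and integers $k\ge1$, let
\[
S(t):=\frac{1-dt}2,\qquad A_k(t):=st-\frac{d(t-a)_+}{2k},\qquad D_k(t):=S(t)+\frac{d\{2(a\wedge t)-t\}}{4k}.
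\]
Section \ref{sec:overview} explains these quantities. Define
\begin{equation}\label{def:kappa}
\Gamma(t):=\beta t\ \vee\ S(t)\ \vee\ \sup_{k\ge1}\{A_k(t)\wedge D_k(t)\},\qquad \kappa(s,a):=\min_{t\ge0}\Gamma(t).
\end{equation}
The minimum exists because $\Gamma$ is lower semicontinuous and $\Gamma(t)\ge\beta t$.

\begin{theorem}\label{thm:radius}
Under Assumptions \ref{asmp:model} and \ref{asmp:smooth}, the following hold.
\begin{itemize}
\item[(i)] The ball $(\hat Y,\hat\rho)$ is honest and has radius $Cn^{-\kappa(s,a)}\log^2n$ at every $s\in[\beta,\bar s]$.
\item[(ii)] If an honest ball has radius $\rho_n$ at some $s\ge\beta$, then $\liminf_n n^{\kappa(s,a)}\rho_n>0$.
\end{itemize}
\end{theorem}

The lower bound also applies to procedures that know $P_X$ and are tailored to one value of $s$.

\subsection{Region of Adaptation}

By Theorem \ref{thm:radius}, the estimation rate can be certified up to logarithms exactly for $s$ in the set
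\[
\mA(a):=\{s\ge\beta:\kappa(s,a)=s/(2s+d)\}.
\]
For every other $s$, each honest ball loses a power of $n$. We always have $\beta\in\mA(a)$. For $s\in(\beta,2\beta]$, define
\begin{equation}\label{def:astar}
a^*(s):=\frac1{4s+2d}\left(1+\min_{k\ge1}\max\left\{b_k(s),\ \frac{(2k+1)(s-\beta)}{\beta}\right\}\right),\quad
b_k(s):=\frac{(2k+3)d}{2k(2s+d)+d}.
\end{equation}
There is one exception: if $s<d/2$, we set $b_1(s):=1+(2-4s/d)(s-\beta)/\beta$.

\begin{theorem}\label{thm:adapt}
Let $s>\beta$. Then $s\in\mA(a)$ if and only if $s\le2\beta$ and $a\ge a^*(s)$. If both inequalities are strict and $s\le\bar s$, then $(\hat Y,\hat\rho)$ has radius $Cr_n(s)$ at $s$.
\end{theorem}

The next result describes how the interval $[\beta,2\beta]$ disappears.

\begin{corollary}\label{cor:phases}
For every $d$ and $\beta>d/4$, the following hold.
\begin{itemize}
\item[(i)] $\mA(a)=[\beta,2\beta]$ if and only if $a\ge2/(4\beta+d)$.
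\item[(ii)] $\mA(a)\ne\{\beta\}$ if and only if $a>a_c:=(\beta+d)/(2\beta+d)^2$. In that case $\mA(a)$ contains an interval $[\beta,s_0]$ with $s_0>\beta$.
\item[(iii)] The function $a^*$ is strictly decreasing on each of a sequence of intervals accumulating at $\beta$. The set $\mA(a)$ is disconnected for values of $a$ arbitrarily close to $a_c$.
\item[(iv)] For $s>\beta$, we have $\kappa(s,a)>\beta/(2\beta+d)$ if and only if $a>1/(4\beta+2d)$.
\end{itemize}
\end{corollary}

Note that
\[
\frac1{4\beta+2d}<a_c<\frac1{2\beta+d}<\frac2{4\beta+d}.
\]
For $a_c<a<1/(2\beta+d)$, the adversarial norm has the same estimation rate on $\mH^\beta$ as the sup-norm, including the logarithm, and yet it admits adaptive honest balls. By (iv), a polynomial gain from extra smoothness persists until $h$ reaches the square root of the bandwidth.

\subsection{Proof Overview}\label{sec:overview}

Consider cells of side $\delta=n^{-t}\le h$. There are $N=\delta^{-d}$ cells and about $K=h^{-d}$ disjoint neighborhoods. The noise level of a cell average is $\sigma=n^{-S(t)}$. One bump of height $w$ in each neighborhood gives an adversarial norm of order $w$. An honest ball with a smaller radius must account for such bumps in one of three ways.

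First, the model excludes them if $w\gg\delta^\beta$. Second, they can be estimated if $w\gg\sigma$. Third, their absence can be verified from the sum of the $2k$-th powers of the cell heights. The bumps contribute $Kw^{2k}$ to this sum. An $s$-smooth function can contribute $N\delta^{2ks}$, and the noise has order $\sqrt N\sigma^{2k}$. The bumps dominate these two terms when $w\gg n^{-A_k(t)}$ and $w\gg n^{-D_k(t)}$, respectively. Formula \eqref{def:kappa} takes the best option at each resolution, and then the worst resolution.

When $K>\sqrt N$, raising $k$ helps against the smooth function and hurts against the noise. For the lower bound, we take the first $k$ at which the smooth function can no longer mask the bumps. We then construct a smooth prior and a prior with bumps whose moments agree below order $2k$. The first differing moment is hidden by the noise, so no test separates the two.

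\section{Applications}\label{sec:app}

\subsection{Adversarially Trained Deep Networks}

Let $\mF(L,W)$ be the class of ReLU networks with depth $L$, width at most $W$ and sup-norm at most $B$, as in \cite{Ima}. Put $\Phi_{L,W}:=\inf_{f\in\mF(L,W)}\|f-f^*\|_{L^\infty}$. We use $\hat Y$ from \eqref{def:ball} as the preprocessing in \eqref{def:risk}; it need not be continuous for what follows. Let $\hat f\in\mF(L,W)$ minimize $R_n$ up to an additive error $1/n$.

\begin{proposition}\label{prop:net}
Suppose $a<1/d$, and put $\hat\rho_{\rm net}:=\hat\rho+C'R_n(\hat f)^{1/2}$ with a sufficiently large $C'=C'(d,C_X)$. For any sequence of architectures, $(\hat f,\hat\rho_{\rm net})$ is honest. If $\sup_{f^*\in\mH^\beta}\Phi_{L,W}=O(n^{-\beta\bar t})$, it also satisfies the radius bounds of Theorems \ref{thm:radius}(i) and \ref{thm:adapt}.
\end{proposition}

The training loss thus becomes part of a valid error certificate, with no upper limit on the size of the network. Architectures with the required accuracy exist by universal approximation and clipping, since $\mH^\beta$ is totally bounded in the sup-norm.

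\subsection{Confidence Bands under Attack}

For $\gamma\in(0,1/2)$, call $(\bar f,\bar\rho)$ an \emph{honest $\gamma$-band} if Definition \ref{def:honest} holds with the coverage event replaced by
\begin{equation}\label{def:band}
P_X\Big\{x:\sup_{x'\in\Delta_h^p(x)}|\bar f(x')-f^*(x')|>\bar\rho\Big\}\le\gamma .
\end{equation}
In words, an attacker who knows $f^*$ and the band $\bar f\pm\bar\rho$ can move at most a fraction $\gamma$ of the inputs to a point where the band is wrong. At $h=0$ this is a requirement of the type studied in \cite{CLM}. For fixed $h$ and $\gamma<\inf_xP_X(\Delta_h^p(x))$ it is uniform coverage.

\begin{proposition}\label{prop:band}
The pair $(\hat Y,\gamma^{-1/2}\hat\rho)$ is an honest $\gamma$-band. Conversely, if an honest $\gamma$-band has radius $\rho_n$ at $s\ge\beta$, then $\liminf_nn^{\kappa(s,a)}\rho_n>0$.
\end{proposition}

Hence Theorem \ref{thm:adapt} and Corollary \ref{cor:phases} also describe adaptation for these bands.

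\section{Example}\label{sec:example}

Let $d=\beta=1$. Extra smoothness gives no gain in order for $a\le1/6$. Adaptation begins when $a$ exceeds $2/9$, and it covers all of $[1,2]$ once $a\ge2/5$.

Take $a=1/4$. By \eqref{def:astar}, a value $s>1$ belongs to $\mA(1/4)$ if and only if some $k\ge1$ satisfies
\[
s\le1+\frac1{4k}\qquad\text{and}\qquad 4k+6\le(2s-1)(4ks+2k+1).
\]
The choice $k=3$ covers $(1,13/12]$, and $k=2$ covers $[13/12,9/8]$. Above $9/8$ only $k=1$ is available, and it requires $s\le5/4$ and $8s^2+2s\ge13$. Therefore
\[
\mA(1/4)=[1,\ 1.125]\cup[1.1558\ldots,\ 1.25].
\]
The loss in the gap is polynomial but numerically small. Since $\kappa$ is nondecreasing in $s$, its exponent is below $0.003$.

\section{Conclusion and Discussion}\label{sec:conclusion}

We have determined when the error of an estimator under input perturbations can be certified adaptively. The critical attack radius is $n^{-(\beta+d)/(2\beta+d)^2}$, and the adaptive region has a sawtooth boundary produced by the successive even moments.

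Three points remain open. We have not closed the factor $\log^2n$ on the boundary of the adaptive region or outside it. The Hermite statistics use Gaussian noise of known variance, and other noise models may have other thresholds. Finally, when $\beta\le d/4$ the relevant cells can contain few or no observations, and our arguments do not cover that case.

\appendix

\section{Proof for Main Result in Section \ref{sec:main}}

We abbreviate $\kappa=\kappa(s,a)$. At $t=t_s$ we have $S(t_s)=st_s\ge A_k(t_s)$. At $t=\bar t$ we have $S(\bar t)\vee D_k(\bar t)\le S(\bar t)+d\bar t/4=\beta\bar t$. Also $\beta t\vee S(t)\ge\beta t_\beta$ for all $t$. Hence
\begin{equation}\label{eq:kappa_basic}
\beta t_\beta\le\kappa\le st_s\wedge\beta\bar t.
\end{equation}

\subsection{Upper Bound}

Define the deterministic quantity
\begin{equation}\label{def:U}
U_j:=\min_{k\ge1}\left\{2^{-js}\Big(\frac{N_j}{K_j}\Big)^{1/(2k)}+\sigma_j\sqrt k\,\Big(\frac{N_j\log^3n}{K_j^2}\Big)^{1/(4k)}\right\}.
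\end{equation}

\begin{proposition}\label{prop:upper}
Let $f^*\in\mH^\beta$ and condition on a design in $E_n$. On an event of probability at least $1-\alpha$, we have $\|\hat Y-f^*\|_{P_X,\Delta}\le\hat\rho$. On the same event, if $f^*\in\mH^s$ with $s\in[\beta,\bar s]$, then
\begin{equation}\label{eq:upper}
\hat\rho\le C\Big\{n^{-\beta\bar t}+\sum_{j=0}^J\big(V_j\wedge U_j\wedge2^{-j\beta}\big)\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1: The noise.} Let $q_j=2\log(eN_j/K_j)\ge2$. The map $\|\cdot\|_{q_j}$ is $1$-Lipschitz for the Euclidean norm, and $\Ep\|\xi_j\|_{q_j}\le C\sqrt{q_j}N_j^{1/q_j}$. By Gaussian concentration, with probability at least $1-\alpha/2$, all $j$ satisfy
\[
\|\xi_j\|_{q_j}\le C\sqrt{q_j}N_j^{1/q_j}+\sqrt{2\log(2^{j+2}/\alpha)}\le C\sqrt{q_j}N_j^{1/q_j}.
\]
The last step uses $qN^{2/q}\ge q+2\log N$. Lemma \ref{lem:norm} then gives
\begin{equation}\label{eq:keep}
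\Big\|n^{-1/2}\sum_l\xi_{j,l}\psi_{j,l}\Big\|_{P_X,\Delta}\le C\sigma_j\sqrt{q_j}\,(N_j/K_j)^{1/q_j}\le CV_j .
\end{equation}

\textit{Step 2: The power sums.} Apply Lemma \ref{lem:hermite} to each pair $(j,k)$, with $q=2k$ and $\alpha'=\alpha2^{-k}/(4J+4)$. The quantity $y$ in that lemma is $\asymp y_{j,k}$, uniformly in $j$ and $k$. Thus, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:drop}
\hat U_j\asymp\min_{k\ge1}\sigma_jK_j^{-1/(2k)}\big(\|\theta_j\|_{2k}+y_{j,k}\big)\qquad\text{for all }j\le J.
\end{equation}

\textit{Step 3: Coverage and radius.} Let $f_j^*=n^{-1/2}\sum_l\theta_{j,l}\psi_{j,l}$. By Lemma \ref{lem:design},
\[
\|f_j^*\|_{L^\infty}\le C2^{-j\beta},\qquad \Big\|f^*-\sum_{j\le J}f_j^*\Big\|_{L^\infty}\le C2^{-J\beta}.
\]
Lemma \ref{lem:norm} and \eqref{eq:drop} give $\|f^*_j\|_{P_X,\Delta}\le C\hat U_j$. A dropped level therefore contributes at most $C(\hat U_j\wedge2^{-j\beta})$ to the error. A kept level contributes at most $CV_j$ by \eqref{eq:keep}. The triangle inequality proves coverage for large $C_*$.

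If $f^*\in\mH^s$, Lemma \ref{lem:design} gives $\sigma_j\|\theta_j\|_{2k}\le C2^{-js}N_j^{1/(2k)}$ uniformly in $k$. Hence $\hat U_j\le CU_j$ by \eqref{eq:drop}, and \eqref{eq:upper} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}(i)]
Honesty follows from Proposition \ref{prop:upper} and $\Pr(E_n)\to1$. For the radius, write $2^j=n^t$, so that $t$ is bounded. Then $2^{-j\beta}=n^{-\beta t}$ and $V_j\le Cn^{-S(t)}\sqrt{\log n}$.

For $k\le k_n:=\lceil\log n\rceil$, the expression minimized in \eqref{def:U} is at most
\[
Cn^{-A_k(t)}+Cn^{-D_k(t)}\sqrt k\,(\log n)^{3/(4k)}\le Cn^{-(A_k(t)\wedge D_k(t))}\log n,
\]
with $C$ independent of $k$. For $k>k_n$, the values $A_k(t)$ and $D_k(t)$ differ from their values at $k_n$ by $O(1/\log n)$. Consequently
\begin{equation}\label{eq:level}
V_j\wedge U_j\wedge2^{-j\beta}\le Cn^{-\Gamma(t)}\log n .
\end{equation}
Sum over the $O(\log n)$ levels and use \eqref{eq:kappa_basic} for the first term of \eqref{eq:upper}.
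\end{proof}

\subsection{Lower Bound}

By Markov's inequality, an honest ball $(\bar f,\bar\rho)$ gives an honest $\gamma$-band $(\bar f,\gamma^{-1/2}\bar\rho)$. Theorem \ref{thm:radius}(ii) therefore follows from the next statement.

\begin{proposition}\label{prop:lower}
Let $\gamma\in(0,1/2)$. There is $c_1>0$ such that, if an honest $\gamma$-band has radius $\rho_n$ at $s$, then $\rho_n>c_1n^{-\kappa}/4$ for all large $n$.
\end{proposition}

\begin{proof}
Put $w=c_1n^{-\kappa}$ and suppose that $\rho_n\le w/4$ along a subsequence. We work along this subsequence. The constant $c_1$ is chosen last, and no other constant depends on it.

\textit{Step 1: Random functions.} Let $\iota=(1-2\gamma)(1-3\alpha)/8$. Fix a smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to $1$ on a set of volume at least $1-\iota/C_X$.

Let $t$ minimize $\Gamma$, taking $t=t_s$ if $\kappa=st_s$. Then $\beta t\vee S(t)\le\kappa$, so \eqref{eq:kappa_basic} gives $t_s\le t\le\bar t<1/d$. Divide $[0,1]^d$ into cells $Q$ of side $\delta=1/\lceil n^t\rceil$. Let $\varphi_Q$ be $\varphi$ translated and dilated to $Q$, and let $Q^\circ=\{\varphi_Q=1\}$. Then $\sum_QP_X(Q^\circ)\ge1-\iota$. We draw
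\[
f^*=\sum_Q\vartheta_Q\varphi_Q
\]
with i.i.d.\ coefficients, independent of the design and noise. There is $c_0>0$ such that $\max_Q|\vartheta_Q|\le c_0\delta^{s'}$ implies $f^*\in\mH^{s'}$, for $s'\in\{\beta,s\}$.

Given the design, the likelihood factorizes over the cells. Cell $Q$ has a sufficient statistic with law $N(\omega_Q\vartheta_Q,1)$, where $\omega_Q^2=\sum_i\varphi_Q(X_i)^2$. We have $\Ep\omega_Q^2\le C_Xn^{2S(t)}$. Since $t<1/d$, Chernoff's bound shows that with probability tending to one,
\begin{equation}\label{eq:omega}
\max_Q\omega_Qw\le Cc_1n^{S(t)-\kappa}\le Cc_1 .
\end{equation}

\textit{Step 2: The case $\kappa=st_s$.} Let $\vartheta_Q=\pm w$ with equal probabilities. For small $c_1$ we have $f^*\in\mH^\beta\cap\mH^s$. Put
\[
M=\sum_QP_X\{x\in Q^\circ:\vartheta_Q\bar f(x)\le0\}.
\]
At each point counted by $M$ the error is at least $w$. The coverage and radius properties thus give $\Pr(M\le\gamma)\ge1-2\alpha-o(1)$.

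Given the data, the signs are independent. Let $p_Q$ be the smaller of the two posterior probabilities for $\vartheta_Q$. Its mean is the Bayes error for the sign, so $\Ep p_Q\ge1/2-w\Ep\omega_Q\ge1/2-Cc_1$. The conditional variance of $M$ is at most $\sum_QP_X(Q)^2\le C_X\delta^d$. Its conditional mean is at least $\bar M:=\sum_Qp_QP_X(Q^\circ)$. Now $\bar M\le1/2$ and $\Ep[1/2-\bar M]\le\iota+Cc_1$. The inequalities of Markov and Chebyshev give
\[
\Pr(M\le\gamma)\le\frac{4(\iota+Cc_1)}{1-2\gamma}+o(1).
\]
For small $c_1$ this is a contradiction.

\textit{Step 3: Matching moments when $\kappa<st_s$.} We now have $st>\kappa$. Since $A_k(t)\to st$, there is a least $k\ge1$ with $A_k(t)>\kappa$. As $\Gamma(t)=\kappa$, this $k$ satisfies $D_k(t)\le\kappa$. Put $m=k-1$. These integers do not depend on $n$ or $c_1$. Set
\[
\tau=c_0\delta^s=o(w),\qquad \epsilon=1\wedge(C_1\delta/h)^d\asymp n^{-d(t-a)_+},
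\]
where $C_1\ge8d$ satisfies $\exp\{-(C_1/(4d))^d\}\le\iota$.

Let $\tau_0=0$ and $\tau_i=\tau\sqrt{i/m}$ for $1\le i\le m$. Let $\lambda_0,\dots,\lambda_m$ be the Lagrange basis polynomials for the nodes $\tau_0^2,\dots,\tau_m^2$, evaluated at $w^2$. Then
\begin{equation}\label{eq:lagrange}
\sum_{i=0}^m\lambda_i\tau_i^{2u}=w^{2u}\quad(0\le u\le m),\qquad|\lambda_i|\le C(w/\tau)^{2m}.
\end{equation}
Write $\nu_z$ for the uniform law on $\{-z,z\}$, and define
\[
\pi_0=\frac1{m+1}\sum_{i=0}^m\nu_{\tau_i},\qquad \pi_1=\pi_0+\epsilon\Big(\nu_w-\sum_{i=0}^m\lambda_i\nu_{\tau_i}\Big).
\]
If $m=0$, then $\pi_1=(1-\epsilon)\nu_0+\epsilon\nu_w$ is a probability measure. If $m\ge1$, the minimality of $k$ gives
\[
\epsilon(w/\tau)^{2m}\le Cc_1^{2m}n^{2m(A_m(t)-\kappa)}\le Cc_1^{2m},
\]
so $\pi_1$ is again a probability measure for small $c_1$.

Under $\pi_0$ we have $f^*\in\mH^\beta\cap\mH^s$. Under $\pi_1$ we have $f^*\in\mH^\beta$ for small $c_1$, since $\kappa\ge\beta t$. Let $\mu_q=\int z^q\,d(\pi_1-\pi_0)(z)$. By symmetry, \eqref{eq:lagrange} and $\tau\le w$,
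\begin{equation}\label{eq:moments}
\mu_q=0\quad(q<2k),\qquad |\mu_q|\le C\epsilon w^q\quad(q\ge2k).
\end{equation}

\textit{Step 4: The mixtures are close.} Let $\Pr_0$ and $\Pr_1$ refer to the two priors. Fix a design satisfying \eqref{eq:omega}, with $Cc_1\le1$. Relative to $N(0,1)$, the statistic of cell $Q$ has density
\[
L_i(y)=\int e^{\omega_Qzy-\omega_Q^2z^2/2}\,d\pi_i(z),\qquad i=0,1.
\]
Symmetry of $\pi_0$ gives $L_0\ge e^{-1/2}$. The Hermite generating function gives $L_1-L_0=\sum_q\omega_Q^q\mu_qH_q/q!$. By orthogonality and \eqref{eq:moments}, the $\chi^2$-divergence in this cell is at most
\[
e^{1/2}\sum_q\frac{\omega_Q^{2q}\mu_q^2}{q!}\le C\epsilon^2(\omega_Qw)^{4k}.
\]
The sum of these bounds over the cells is at most
\[
Cc_1^{4k}\,n^{dt-2d(t-a)_++4k(S(t)-\kappa)}=Cc_1^{4k}\,n^{4k(D_k(t)-\kappa)}\le Cc_1^{4k}.
\]
The quantity $1+\chi^2$ is multiplicative over independent cells. Hence the two laws of the data are within total variation distance $Cc_1^{2k}+o(1)$.

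\textit{Step 5: The band separates the mixtures.} Let
\[
M'=P_X\Big\{x:\sup_{\Delta_h^p(x)}|f^*|<w\Big\}.
\]
We claim that $\Ep_1M'\le\iota$. If $h\le C_1\delta$, then $\epsilon=1$ and $|f^*|=w$ on every $Q^\circ$, which proves the claim. Otherwise, each $\Delta_h^p(x)$ contains a cube of side $h/(2d)$, and hence at least $(h/(4d\delta))^d$ whole cells. The probability that none of them has $|\vartheta_Q|=w$ is at most $\exp\{-(C_1/(4d))^d\}\le\iota$, which proves the claim in this case too.

Consider the following event, which is determined by the data:
\[
G=\Big\{\bar\rho\le w/4,\quad P_X\big\{x:\sup_{\Delta_h^p(x)}|\bar f|>w/2\big\}\le\gamma\Big\}.
\]
Under $\pi_0$ we have $\|f^*\|_{L^\infty}\le\tau\le w/4$ for large $n$. Thus $\Pr_0(G)\ge1-2\alpha-o(1)$. If $G$ and \eqref{def:band} both hold, then $M'\ge1-2\gamma$. Thus
\[
\Pr_1(G)\le\alpha+\frac{\iota}{1-2\gamma}+o(1).
\]
It follows that $\Pr_0(G)-\Pr_1(G)\ge\frac78(1-3\alpha)-o(1)$. For small $c_1$ this contradicts Step 4.
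\end{proof}

\subsection{Region of Adaptation}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
By \eqref{eq:kappa_basic}, $s\in\mA(a)$ requires $st_s\le\beta\bar t$, which is equivalent to $s\le2\beta$. Assume this, and put $\eta=(s-\beta)/\beta\in(0,1]$ and $v=a/t_s$.

\textit{Step 1: Reduction to a family of lines.} Write $t=t_s(1+z)$ and define
\[
g_k(z)=1+z-\frac{2ksz}d,\qquad G_k(z)=\frac{1+z}2+kz,\qquad\Lambda(z)=\min_{k\ge1}\{g_k(z)\vee G_k(z)\}.
\]
Substitution gives
\begin{equation}\label{eq:lines}
\{A_k(t)\wedge D_k(t)\}-st_s=\frac{dt_s}{2k}\Big[\{v\wedge(1+z)\}-\{g_k(z)\vee G_k(z)\}\Big].
\end{equation}
On $(0,\infty)$ the function $\Lambda$ is locally a finite minimum, so it is continuous. Taking $k=1$ shows that $\Lambda(z)<1+z$ for $0<z<1$.

If $z\le0$, then $S(t)\ge st_s$. If $z\ge\eta$, then $\beta t\ge st_s$. For $0<z<\eta$, both $S(t)$ and $\beta t$ are smaller than $st_s$, and $D_k(t)\to S(t)$. In this range, $\Gamma(t)\ge st_s$ therefore holds if and only if \eqref{eq:lines} is nonnegative for some $k$. This is equivalent to $v\ge\Lambda(z)$. Hence
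\[
s\in\mA(a)\iff v\ge v^*:=\sup_{0<z\le\eta}\Lambda(z).
\]
The weighted average $(dg_k+2sG_k)/(2s+d)$ equals $(s+d)(1+z)/(2s+d)$ for every $k$. Together with $\Lambda(z)\le1+z$ on $(0,1]$, this gives
\begin{equation}\label{eq:vstar}
\frac{s+d}{2s+d}\,(1+\eta)\le v^*\le1+\eta .
\end{equation}

\textit{Step 2: Evaluation of $v^*$.} Set $g_0=\infty$. Lemma \ref{lem:minmax} gives $\Lambda(z)=\sup_{m\ge0}\{g_m(z)\wedge G_{m+1}(z)\}$. Put $e_0=\infty$ and $e_m=(1+b_m(s))/2$ for $m\ge1$. We claim that
\begin{equation}\label{eq:cross}
\sup_{0<z\le\eta}\{g_m(z)\wedge G_{m+1}(z)\}=e_m\wedge G_{m+1}(\eta).
\end{equation}
This is clear for $m=0$. If $2ms\ge d$, then $g_m$ is nonincreasing from $1$ and $G_{m+1}$ increases from $1/2$. They cross at $z=d/\{2m(2s+d)+d\}$ with common value $e_m$, which proves \eqref{eq:cross}. Since $s>d/4$, the only remaining case is $m=1$ and $s<d/2$. Both lines then increase and $e_1=g_1(\eta)$, so \eqref{eq:cross} holds again.

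The sequence $(e_m)$ is decreasing; in the exceptional case, note that $e_1>1>e_2$. A second application of Lemma \ref{lem:minmax} gives
\begin{equation}\label{eq:vformula}
v^*=\min_{k\ge1}\{e_k\vee G_k(\eta)\}=(2s+d)\,a^*(s).
\end{equation}
This proves the first assertion.

\textit{Step 3: Coarse and fine levels.} Suppose now that $\eta<1$ and $v>v^*$. We bound \eqref{eq:upper} by $Cr_n$, where $r_n=r_n(s)$. Its first term is $o(r_n)$ because $s<2\beta$. Let $j_s=\lfloor t_s\log_2(n/\ell_n)\rfloor$, so that $2^{-j_ss}\asymp\sigma_{j_s}\sqrt{\ell_n}\asymp r_n$. For $j\le j_s$ we have $\log(eN_j/K_j)\le C\ell_n$. Hence $\sum_{j\le j_s}V_j\le Cr_n$.

For $0<z\le\eta$, the expression \eqref{eq:lines} is strictly positive for some $k$. For $z>\eta$ we have $\beta t>st_s$. Thus $\Gamma(t)>st_s$ for all $t>t_s$. Fix $z_0>0$. By lower semicontinuity, the infimum of $\Gamma$ over $t\ge t_s(1+z_0/2)$ exceeds $st_s$. By \eqref{eq:level}, the levels $j>(1+z_0)j_s$ contribute $o(r_n)$ in total.

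\textit{Step 4: Intermediate levels.} It remains to sum $U_j$ over $j=j_s+i$ with $1\le i\le z_0j_s$, for a value $z_0$ of our choice.

If $v\ge1$, then $\ell_n\asymp1$ and $K_j\ge cN_{j_s}$. Taking $k=2$ in \eqref{def:U} gives
\[
U_j\le Cr_n\big\{2^{-i(s-d/4)}+2^{d(5i-j_s)/8}\log n\big\}.
\]
With $z_0=1/10$, the sum is $O(r_n)$.

If $v<1$, then $\ell_n\asymp\log n$ and $\log_2(1/h)=(v+o(1))j_s$. For large $n$ we have $K_j=h^{-d}$ and
\[
\frac{N_j}{K_j}\le2^{dj_s(1-v+2z_0)},\qquad \frac{N_j\log^3n}{K_j^2}\le2^{-dj_s(2v-1-2z_0)}.
\]
By \eqref{eq:vstar} we have $v>(s+d)/(2s+d)$, which is equivalent to $d(1-v)/(2s)<v-1/2$. We can therefore choose $\lambda,z_0>0$ with
\[
\frac{d(1-v+2z_0)}{2s}<\lambda<v-\frac12-2z_0.
\]
Take $k=\lceil\lambda j_s/i\rceil$. Then $k\le C\ell_n$ and $i/(\lambda+z_0)\le j_s/k\le i/\lambda$. Thus \eqref{def:U} gives $U_j\le Cr_n(2^{-ic'}+2^{-ic''})$, where
\[
c'=s-\frac{d(1-v+2z_0)}{2\lambda}>0,\qquad c''=\frac d2\Big(\frac{v-1/2-z_0}{\lambda+z_0}-1\Big)>0.
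\]
The sum is again $O(r_n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phases}]
(i) By \eqref{eq:vstar}, $a^*(s)\le st_s/\beta\le\bar t$ on $(\beta,2\beta]$. At $s=2\beta$, formula \eqref{eq:vformula} gives $v^*\ge G_1(1)=2$. Hence $a^*(2\beta)=\bar t$.

(ii) By \eqref{eq:vstar}, for $s\in(\beta,2\beta]$,
\[
a^*(s)\ge\frac{s(s+d)}{\beta(2s+d)^2}=\frac1{4\beta}\Big(1-\frac{d^2}{(2s+d)^2}\Big)>a_c.
\]
For each $k\ge2$, formula \eqref{def:astar} gives $\limsup_{s\downarrow\beta}a^*(s)\le(1+b_k(\beta))/(4\beta+2d)$. The right side tends to $a_c$ as $k\to\infty$. So $a^*(s)\to a_c$ as $s\downarrow\beta$, which proves (ii).

(iii) Fix $k\ge2$. The function $s\mapsto\beta b_k(s)/(s-\beta)$ is continuous and decreasing on $(\beta,2\beta]$. It starts from $\infty$ and ends below $1$, since $b_k<1$. It therefore lies in $(2k+1,2k+3)$ on a nonempty open interval $I_k\subset(\beta,\beta+\beta/(2k+1))$.

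On $I_k$, the index $k$ gives the value $b_k(s)$ in the minimum in \eqref{def:astar}. Smaller indices have a larger first entry, and larger indices have a second entry above $b_k(s)$. Hence $a^*(s)=(1+b_k(s))/(4s+2d)$ on $I_k$, which is strictly decreasing. Take $s_1<s_2$ in $I_k$ and $a=a^*(s_2)$. Then $\beta,s_2\in\mA(a)$ and $s_1\notin\mA(a)$. These values of $a$ tend to $a_c$ as $k\to\infty$.

(iv) We have $\beta t\vee S(t)>\beta t_\beta$ for $t\ne t_\beta$, and the minimum in \eqref{def:kappa} is attained. So $\kappa>\beta t_\beta$ if and only if $A_k(t_\beta)\wedge D_k(t_\beta)>\beta t_\beta=S(t_\beta)$ for some $k$. The inequality for $A_k$ holds for all large $k$, because $s>\beta$. The inequality for $D_k$ is equivalent to $a>t_\beta/2$.
\end{proof}

\section{Proof for Applications}

\begin{proof}[Proof of Proposition \ref{prop:net}]
Partition $[0,1]^d$ into cubes of side $1/\lceil d/h\rceil$. If $x$ lies in a cube $Q$, then $\Delta_h^p(x)$ contains $Q$ and is covered by the cubes within a bounded number of steps of $Q$. Each cube has $P_X$-mass $\asymp h^d$. Since $a<1/d$, Chernoff's bound shows that all empirical masses are also $\asymp h^d$ with probability tending to one. On that event, simultaneously for all bounded Borel $g$,
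\[
\|g\|_{P_X,\Delta}^2\asymp h^d\sum_Q\sup_Q|g|^2\asymp\|g\|_{n,\Delta}^2,
\]
with constants depending only on $d$ and $C_X$. Intersect this event with that of Proposition \ref{prop:upper}. The triangle inequality gives $\|\hat f-f^*\|_{P_X,\Delta}\le\hat\rho_{\rm net}$, which proves honesty. On the same event,
\[
R_n(\hat f)^{1/2}\le\|\hat Y-f^*\|_{n,\Delta}+\Phi_{L,W}+n^{-1/2}\le C\hat\rho+\Phi_{L,W}+n^{-1/2}.
\]
Since $\hat\rho\ge cn^{-\beta\bar t}\ge cn^{-1/2}$, the condition on $\Phi_{L,W}$ gives $\hat\rho_{\rm net}\le C\hat\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:band}]
The first assertion follows from Theorem \ref{thm:radius}(i) and Markov's inequality. The second is Proposition \ref{prop:lower}.
\end{proof}

\section{Supportive Results}

By equivalence of norms in finite dimension, there is $j_0=j_0(d,\bar s)$ with the following property. Every polynomial $u$ of degree less than $\bar s$ on $[0,1]^d$ satisfies $|u|\ge\|u\|_{L^\infty}/2$ on some dyadic cube of side $2^{-j_0}$. Let $E_n$ be the event that each dyadic cube $Q$ of level $J+j_0$ contains between $n|Q|/(2C_X)$ and $2C_Xn|Q|$ design points. Let $\Pi_j$ be the least-squares projection onto $\mV_j$ for $\langle\cdot,\cdot\rangle_n$.

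\begin{lemma}\label{lem:design}
We have $\Pr(E_n)\to1$. On $E_n$, the form $\langle\cdot,\cdot\rangle_n$ is an inner product on $\mV_J$, and $\|\psi_{j,l}\|_{L^\infty}\le CN_j^{1/2}$. If moreover $f^*\in\mH^s$ with $s\in[\beta,\bar s]$, then for $0\le j\le J$,
\[
\|f^*-\Pi_jf^*\|_{L^\infty}\le C2^{-js},\qquad\sigma_j|\theta_{j,l}|\le C2^{-js}.
\]
\end{lemma}

\begin{proof}
Since $\bar t<1/d$, the expected counts grow polynomially in $n$. Chernoff's bound and a union bound give $\Pr(E_n)\to1$. On $E_n$ the same count bounds hold for all coarser dyadic cubes. By the choice of $j_0$, every dyadic cube $Q$ of level at most $J$ and every polynomial $u$ of degree less than $\bar s$ satisfy
\[
\frac1n\sum_{X_i\in Q}u(X_i)^2\asymp|Q|\sup_Q|u|^2.
\]
This proves nondegeneracy and the bound on $\psi_{j,l}$. As $\Pi_j$ acts cube by cube, it also gives $\|\Pi_jg\|_{L^\infty}\le C\|g\|_{L^\infty}$. Applying this to $f^*$ minus its piecewise Taylor polynomial proves the approximation bound.

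Finally, $\theta_{j,l}=\sqrt n\langle f^*-\Pi_{j-1}f^*,\psi_{j,l}\rangle_n$, with $\Pi_{-1}=0$. The support of $\psi_{j,l}$ has empirical mass at most $C/N_j$. The Cauchy--Schwarz inequality gives the last bound.
\end{proof}

\begin{lemma}\label{lem:norm}
On $E_n$, for all $j\le J$, all real $q\ge2$ and all vectors $u=(u_l)$,
\[
\Big\|n^{-1/2}\sum_lu_l\psi_{j,l}\Big\|_{P_X,\Delta}\le C\sigma_jK_j^{-1/q}\|u\|_q,
\]
where $C$ does not depend on $q$.
\end{lemma}

\begin{proof}
Let $g$ be the function on the left, and let $Q_l$ be the cube supporting $\psi_{j,l}$. Each cube supports a bounded number of the functions $\psi_{j,l}$. By Lemma \ref{lem:design},
\[
\sup_{\Delta_h^p(x)}|g|^q\le(C\sigma_j)^q\sum_l|u_l|^q\,\mathbf 1\{Q_l\cap\Delta_h^p(x)\ne\emptyset\}.
\]
Each indicator has $P_X$-mean at most $C_X(2^{1-j}+2h)^d\le C/K_j$. Integrate, take the $q$-th root, and bound the $L^2(P_X)$-norm by the $L^q(P_X)$-norm.
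\end{proof}

\begin{lemma}\label{lem:hermite}
Let $Z=\theta+\xi$ with $\theta\in\R^N$ and $\xi$ standard normal in $\R^N$. Let $q\ge2$ be even and $\alpha'\in(0,1)$. Put $T=\sum_lH_q(Z_l)$ and $y=\sqrt q\,(N/\alpha'^3)^{1/(2q)}$. With probability at least $1-2\alpha'$,
\[
\|\theta\|_q\le2T_+^{1/q}+64y\qquad\text{and}\qquad T_+^{1/q}\le2\|\theta\|_q+32y.
\]
\end{lemma}

\begin{proof}
Let $y_0=\sqrt q\,(N/\alpha')^{1/(2q)}$. Then $y_0^2\ge q+\log(N/\alpha')$ and $y^q=y_0^q/\alpha'$. With probability at least $1-\alpha'$ we have $\max_l|\xi_l|\le2y_0$.

The roots of $H_q$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{q-1}$. They therefore lie in $[-2\sqrt q,2\sqrt q]\subset[-2y_0,2y_0]$. Factoring $H_q$ shows that, on the event above,
\[
2^{-q}\theta_l^q\le H_q(Z_l)\le2^q\theta_l^q\qquad\text{whenever }|\theta_l|>8y_0.
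\]

Let $T'$ and $R$ be the sums of $H_q(Z_l)$ and $\theta_l^q$ over the remaining indices. We use the identity $H_q(\theta_l+\xi_l)=\sum_i\binom qi\theta_l^{q-i}H_i(\xi_l)$ and the bound $\Ep H_i(\xi_l)^2=i!\le q^i$. They give $\Ep H_q(Z_l)=\theta_l^q$ and $\Ep H_q(Z_l)^2\le(|\theta_l|+\sqrt q)^{2q}$. Hence
\[
\Ep T'=R,\qquad \operatorname{Var}T'\le4^q\{(8y_0)^qR+Nq^q\}.
\]
By Chebyshev's inequality, with probability at least $1-\alpha'$,
\[
|T'-R|\le\{(32y)^qR\}^{1/2}+(2y_0)^q\le R/2+(32y)^q.
\]
Adding the two groups of indices gives
\[
2^{-q}\|\theta\|_q^q-(32y)^q\le T\le2^q\|\theta\|_q^q+(32y)^q.
\]
The statement follows by taking $q$-th roots.
\end{proof}

\begin{lemma}\label{lem:minmax}
Let $(u_k)_{k\ge1}$ be a nonincreasing real sequence and put $u_0=\infty$. Let $(w_k)_{k\ge1}$ be nondecreasing with $w_k\to\infty$. Then
\[
\min_{k\ge1}(u_k\vee w_k)=\sup_{m\ge0}(u_m\wedge w_{m+1}).
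\]
\end{lemma}

\begin{proof}
If $k\le m$ then $u_k\ge u_m$, and if $k>m$ then $w_k\ge w_{m+1}$. So the left side is at least the right side, which we call $z$. For large $m$ we have $w_{m+1}>z$, and hence $u_m\le z$. Let $k\ge1$ be the least index with $u_k\le z$. Then $u_{k-1}>z$, which forces $w_k\le z$. Thus $u_k\vee w_k\le z$.
\end{proof}

\begin{thebibliography}{KMWB25}

\bibitem[Bar02]{Bar} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8, 2002.

\bibitem[BN13]{BN} A. D. Bull and R. Nickl. Adaptive confidence sets in $L^2$. \emph{Probab. Theory Related Fields}, 156, 2013.

\bibitem[Car13]{Car} A. Carpentier. Honest and adaptive confidence sets in $L_p$. \emph{Electron. J. Stat.}, 7, 2013.

\bibitem[CL06]{CL06} T. T. Cai and M. G. Low. Adaptive confidence balls. \emph{Ann. Statist.}, 34, 2006.

\bibitem[CL11]{CL11} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.

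\bibitem[CLM14]{CLM} T. T. Cai, M. G. Low, and Z. Ma. Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.}, 109, 2014.

\bibitem[GN10]{GN} E. Gin\'e and R. Nickl. Confidence bands in density estimation. \emph{Ann. Statist.}, 38, 2010.

\bibitem[GW08]{GW} C. Genovese and L. Wasserman. Adaptive confidence bands. \emph{Ann. Statist.}, 36, 2008.

\bibitem[HN11]{HN} M. Hoffmann and R. Nickl. On adaptive inference and confidence bands. \emph{Ann. Statist.}, 39, 2011.

\bibitem[Ima23]{Ima} M. Imaizumi. Sup-norm convergence of deep neural network estimator for nonparametric regression by adversarial training. arXiv:2307.04042, 2023.

\bibitem[IS03]{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[JL03]{JL} A. Juditsky and S. Lambert-Lacroix. Nonparametric confidence set estimation. \emph{Math. Methods Statist.}, 12, 2003.

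\bibitem[KMWB25]{KMWB} L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. Preprint, 2025.

\bibitem[LNS99]{LNS} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem[Low97]{Low} M. G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.}, 25, 1997.

\bibitem[Pen26]{Peng} J. Peng. On optimality of adversarial training for shallow ReLU networks in regression. arXiv:2612.32116, 2026.

\bibitem[PY25]{PY} J. Peng and Y. Yang. Adversarial learning for nonparametric regression: Minimax rate and adaptive estimation. arXiv:2506.01267, 2025.

\bibitem[RV06]{RV} J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 2006.

\end{thebibliography}

\end{document}
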